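# NESTED SHIFTS AND CYCLIC STAFFING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bartholdi, Orlin and Ratliff showed that cyclic staffing with one shift length becomes a network problem once a single distinguished variable is fixed. We show that a second length can defeat every linear reformulation of this kind. For each fixed $s\ge2$ there are $m$-period problems with $s$ lengths and demands at most $m^2$ for which every mixed-integer linear formulation of polynomial size, valid for all costs, has $\Omega(m^{s/(s+1)}/\log^2m)$ integer variables. Without integer variables, $\exp\Omega(m^{s/(s+1)}/\log m)$ inequalities are needed. For such demands $\exp O(m^{s/(s+1)}\log m)$ inequalities always suffice. We also classify the sets of lengths whose largest member $k$ is sufficiently large. One integer variable suffices if all lengths lie in $\{1,k-1,k\}$. For every other set, the worst-case number needed at polynomial size lies between $\Omega(k/\log^2k)$ and $k$. The main step is a lower bound for bipartite matching with one parity condition in graphs of bounded degree.

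## 1. Introduction

Suppose that a schedule repeats every $m$ periods, and that a shift may begin in any period and last for any number of periods in a set $L\subseteq\{1,\dots,m-1\}$. Meeting positive integral demands at least cost is the integer program

$$
\begin{aligned}
\text{Minimize}\quad & cx\\
\text{Subject to}\quad & \sum_{\ell\in L}\ \sum_{t=0}^{\ell-1}x_{i-t,\ell}\ \ge\ d_i\qquad(i\in\mathbb Z_m),\\
& x\ge0\text{ and integer.}
\end{aligned}\tag{1.1}
$$

Throughout, $s=|L|$ and $k=\max L$.

Veinott and Wagner [17] reduced the noncyclic problem to network flow. Bartholdi, Orlin and Ratliff [4] solved the cyclic problem when no shift lies strictly inside another, with an exception for one-period shifts. Their change of variables leaves a network problem and one distinguished variable. The resulting polyhedra are described in [5, 8]. For arbitrary nested shifts, Hochbaum and Levin [11] related the problem to exact matching. We ask how many distinguished variables are needed when there are only a few lengths. Any linear reformulation is allowed, including one with auxiliary variables.

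Lower bounds on the number of integer variables were developed in [10, 7, 16] from lower bounds on the size of linear programs. The closest bounds of the latter kind are those of Rothvoss [15] for perfect matching and of Jia, Svensson and Yuan [12] for exact bipartite matching. Both concern dense graphs and are exponential in the square root of the number of edges. Since (1.1) has $sm$ variables, embedding those instances cannot give an exponent beyond order $\sqrt m$ for fixed $s$. Göös, Jain and Watson [9] obtained a nearly linear exponent for the NP-hard stable set problem. We need such an exponent for a network problem with one side equation, and we know of no earlier bound of that kind.

Section 2 defines formulations and gives the upper bounds. Section 3 proves a lower bound for a sparse matching problem, and Section 4 embeds that problem in a schedule. In Section 5 we conclude that, for polynomially bounded demands and fixed $s\ge2$, the worst-case exponent is $m^{s/(s+1)}$ up to logarithmic factors. We also show that, for large $k$, the sets of lengths covered by [4] are the only ones for which few distinguished variables suffice. All the bounds are unconditional. They concern formulations and do not assert NP-hardness.

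## 2. The Integer Program and Its Formulations

Write the constraints of (1.1) as $Ax\ge d$, and let $S$ be the convex hull of its integer solutions.

A *formulation* of a polyhedron consists of a polyhedron $\mathcal Q$, a list $z$ of $j$ *distinguished* coordinates, and an affine map. The images of the points of $\mathcal Q$ with $z\in\mathbb Z^j$ must have the given polyhedron as their convex hull. The *size* $N$ is the number of inequalities defining $\mathcal Q$; equations are free. A formulation of $S$ may depend on $L$, $m$ and $d$, but not on the costs. The transformed problem of [4] is a formulation with $j=1$.

### The Network Form

Let period $i$ lie between *instants* $i$ and $i+1$. Regard $x_{i,\ell}$ as the flow on an arc from $i$ to $i+\ell$. Regard the surplus $y_i=(Ax)_i-d_i$ as the flow on an arc from $i+1$ to $i$. For any vector $w=(x,y)$, define the *load* of period $i$ by

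$$\lambda_i(w)=(Ax)_i-y_i .$$

The net outflow at instant $i$ is $\lambda_i(w)-\lambda_{i-1}(w)$. Thus the system $\lambda(w)=d$ consists of flow conservation equations and the one further equation $\lambda_{m-1}(w)=d_{m-1}$.

**Proposition 2.1.** *$S$ has a formulation of size $(s+1)m$ with $k$ distinguished variables.*

*Proof.* For $0\le i<k$, let $z_i$ be the total flow on the shifts that cover period $m-1$ and end at instant $i$, less $y_{m-1}$ if $i=0$. Fix integers $z_i$ with sum $d_{m-1}$. Detach the arcs counted by $z_i$ from instant $i$, attach them to a new node with demand $z_i$, and add $z_i$ to the supply of $i$. The constraints now describe a network flow problem with integral data, whose polyhedron is integral. ∎

**Proposition 2.2.** *For fixed $s$ and demands at most $D$, $S$ has a formulation with no distinguished variables and size $\exp O(m^{s/(s+1)}\log(mD))$.*

*Proof.* Put $q=\lceil m^{1/(s+1)}\rceil-1$ and $\Delta=m/q$. The $m$ vectors $(t\ell\bmod m)_{\ell\in L\cup\{1\}}$, for $t\in\mathbb Z_m$, fall into at most $q^{s+1}<m$ boxes of side $\Delta$. Hence for some $t\not\equiv0$, each $t\ell$ is within $\Delta$ of a multiple of $m$. The case $\ell=1$ gives $\gcd(t,m)\le\Delta$.

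Sort the instants by the value $ti\bmod m$, and cut the list anywhere. If an arc crosses the cut, the value of its tail is within cyclic distance $\Delta$ of $0$ or of the value at the cut. At most $6\Delta$ instants have such values. So at most $6(s+1)\Delta$ arcs cross.

Truncating $x$ at $D$ preserves feasibility and gives $y\le smD$. Generate the solutions with $x\le D$ by dynamic programming along the list. A state records the flows on the crossing arcs and the contribution to $\lambda_{m-1}$ of the arcs chosen so far. There are $(mD)^{O(\Delta)}$ states and transitions. As in [14], the unit flows through the acyclic state graph project onto the convex hull of these solutions. Adding the nonnegative orthant gives $S$. ∎

### Removing the Distinguished Variables

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. Yannakakis [18] connected it with formulations for $j=0$. The next lemma is a version of a theorem of Cevallos, Weltge and Zenklusen [7], for which we give a short proof.

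**Lemma 2.3.** *Suppose that a polytope has a formulation of size $N$ with $j$ distinguished variables. Let $B$ be a positive integer, and let $\sigma_\mu$ be affine functions with values in $[0,B]$ on the polytope. Then the matrix $(\sigma_\mu(X)+0.1)$, with rows indexed by the vertices $X$, has nonnegative rank at most*

$$(N+1)\,[(j+1)(10B+1)]^j .$$

*Proof.* Regard each $\sigma_\mu$ as a function on $\mathcal Q$. Every vertex $X$ has a preimage $\hat X\in\mathcal Q$ with integral $z$. Put $p=(j+1)(10B+1)$, and group these preimages by the residue of $z$ modulo $p$.

Fix a group. Choose members $\hat X_0,\dots,\hat X_t$, with $t\le j$, whose $z$-vectors $z^0,\dots,z^t$ affinely span those of the group. Let $\mathcal Q'$ be the part of $\mathcal Q$ on which $z$ lies in this affine span.

Take $w\in\mathcal Q'$, and write $z(w)=\sum\alpha_iz^i$ with $\sum\alpha_i=1$. Put $\theta=1-(j+1)/p$. There are multiples $\kappa_i\ge\theta\alpha_i$ of $1/p$ with sum $1$: round each $\theta\alpha_i$ up, and then increase $\kappa_0$ as needed. The convex combination

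$$\theta w+\sum_i(\kappa_i-\theta\alpha_i)\hat X_i$$

has the integral $z$-vector $z^0+\sum\kappa_i(z^i-z^0)$. Therefore $\theta\sigma_\mu(w)+(1-\theta)B\ge0$, which says that $\sigma_\mu(w)\ge-0.1$.

By Farkas' lemma, $\sigma_\mu+0.1$ is on $\mathcal Q'$ a nonnegative combination of the $N$ slacks and the constant $1$. So the rows of one group have nonnegative rank at most $N+1$. There are at most $p^j$ groups. ∎

## 3. Odd Matchings in a Sparse Graph

Let $h\ge1$ and $K=2^h$. Take five butterfly networks, with *nodes* $(c,t,u)$ for $1\le c\le5$, $0\le t\le h$ and $u\in\mathbb F_2^h$. Node $(c,t-1,u)$ is adjacent to $(c,t,u)$ and to $(c,t,u+e_t)$, where $e_t$ is a unit vector. In addition, for each $u$ the five nodes $(c,h,u)$ are mutually adjacent.

Form a digraph $\Gamma$ by replacing each adjacency with two opposite arcs and giving each node two loops, a *test loop* and a *spare loop*. Each node has equal indegree and outdegree, at most $8$.

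Now define a bipartite multigraph $G_h$. Each node $v$ of $\Gamma$ owns as many *sources* as its outdegree, and equally many *sinks*. If $v=v'$ or $v$ is adjacent to $v'$, join every source of $v$ to every sink of $v'$ by two edges, labeled $0$ and $1$. The number of sources is

$$\nu\le40(h+1)K,$$

and every vertex has at most $56$ neighbors.

An *odd matching* is a perfect matching whose labels have odd sum. A *marking* $\mu$ assigns elements of $\mathbb F_2$ to the vertices, with sum zero. An edge is *bad* if its label differs from the sum of the marks at its ends. Summing over the edges of an odd matching $X$ shows that its number of bad edges, $\operatorname{bad}(X,\mu)$, is odd. This gives the valid linear inequalities $\operatorname{bad}(X,\mu)\ge1$, which appear in [12].

For the rest of this section, fix a factorization

$$\operatorname{bad}(X,\mu)-0.9=\sum_{R=1}^r f_R(X)\,g_R(\mu),\qquad f_R,g_R\ge0. \tag{3.1}$$

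We bound $r$ by comparing inputs with one, three and five bad edges. Comparisons of this kind are due to Rothvoss [15] and were put in terms of information in [6, 9]. Moving violations along paths of a sparse graph is an idea of [9], and the conditioning on random coins is from [3].

### States and Views

A *state* of a node $v$ consists of three things:

- a bijection from the arcs leaving $v$ to its sources;
- a bijection from the arcs entering $v$ to its sinks;
- marks on its sources and sinks, with sum zero.

Two states have the same *view* if they are equal or differ only by complementing the marks at both ends of the spare loop.

A choice $\omega$ of states for all nodes gives a marking $\mu(\omega)$, and it assigns a source and a sink to every arc of $\Gamma$. Let $W$ be a set of arcs of odd size. For each arc, select one of the two edges between its source and its sink: the one that is bad for $\mu(\omega)$ if the arc is in $W$, and the other one otherwise. The selected edges form an odd matching $X(\omega,W)$. This matching depends on $\omega$ only through the views.

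### The Random Experiment

Choose $\delta_1,\dots,\delta_5,u^*\in\mathbb F_2^h$ and all the states $\omega$ independently and uniformly. Let $\delta_c^{>t}$ be $\delta_c$ with its first $t$ coordinates set to zero. *Leg* $c$ of *star* $u$ is the path

$$(c,\ t,\ u+\delta_c^{>t}),\qquad t=0,\dots,h .$$

The $K$ stars partition the nodes. Call star $u^*$ *special*, and let $\xi$ be the list of states on it. For $J\subseteq\{1,\dots,5\}$, let $W_J$ consist of the test loops at the nodes $(c,0,u^*+\delta_c)$ with $c\in J$.

Toss a fair coin for each star. Heads *reveals* its views, and tails reveals its marks. Let $Z$ consist of $\delta$, $u^*$, and the coins and revealed data of the nonspecial stars. Given $Z$, the list $\xi$ is uniform.

Let $\omega'$ be the states outside the special star. For any list $\eta$ of states on the special star and any $J$ of odd size, put

$$\bar f_R(\eta,J)=\mathbb E\big[f_R(X((\eta,\omega'),W_J))\mid Z\big],\qquad
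\bar g_R(\eta)=\mathbb E\big[g_R(\mu(\eta,\omega'))\mid Z\big].$$

Given $Z$, the first integrand is random only through the stars showing tails, and the second only through those showing heads. They are therefore independent, and

$$\sum_R\bar f_R(\eta,J)\,\bar g_R(\eta')=
\mathbb E\big[\operatorname{bad}\big(X((\eta,\omega'),W_J),\,\mu(\eta',\omega')\big)\mid Z\big]-0.9. \tag{3.2}$$

### Two Operations

Let $P=\{c,c'\}$ be a pair with $c<c'$, and let $\bar P$ be the complementary triple. The *route* of $P$ climbs leg $c$ of the special star from level $0$ to level $h$, crosses to leg $c'$, and descends to level $0$. Count the test loop at its first node as the arc entering that node. Count the test loop at its last node as the arc leaving that node. Every node of the route then has an entering arc and a leaving arc.

Define two operations on $\xi$, each performed at all nodes of the route.

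1. The *flip* $\phi_P$ complements the marks at the sink of the entering arc and at the source of the leaving arc.
2. The *swap* $\psi_P$ exchanges the sinks of the entering arc and the spare loop. It also exchanges the sources of the leaving arc and the spare loop. It changes no marks.

Both operations are bijections, and both affect only the legs in $P$. The lists $\psi_P\phi_P\xi$ and $\phi_P\xi$ have the same marks. The lists $\psi_P\phi_P\xi$ and $\psi_P\xi$ have the same views, because after the swap the flipped vertices are the ends of spare loops.

Suppressing $R$ from the notation, put

$$a=\bar f_R(\xi,\{1,\dots,5\}),\quad b=\bar g_R(\xi),\quad
a_P=\bar f_R(\psi_P\xi,\bar P),\quad b_P=\bar g_R(\phi_P\xi).$$

Let $\pi_P(\eta)$ be the vector with entries $\bar f_R(\eta,\bar P)\bar g_R(\eta)/2.1$. By (3.2), it is a probability distribution on $\{1,\dots,r\}$.

**Lemma 3.1.** *We have $\sum_Rab=4.1$, and $\sum_Ra_Pb_Q=0.1$ for disjoint pairs $P,Q$. As vectors indexed by $R$,*

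$$a_Pb_P=2.1\,\pi_P(\psi_P\phi_P\xi),\qquad a_Pb=2.1\,\pi_P(\psi_P\xi),\qquad ab_P=2.1\,\pi_P(\phi_P\xi).$$

*Proof.* The first sum is (3.2) with five bad edges.

A flip changes the marks at both ends of each nonloop arc of its route, and at one end of each of its two test loops. It therefore changes the status, bad or not, of just those two loops.

The matching that defines $a_P$ has bad arcs $W_{\bar P}$ under the marks of $\xi$. Its bijections agree with those of $\xi$ on the legs in $Q\subset\bar P$. After the flip $\phi_Q$, one bad edge remains. This gives the second sum.

The same observation shows that $\bar f_R(\phi_P\xi,\bar P)=a$, which gives the last identity. The other two hold because $\bar f_R$ depends only on views and $\bar g_R$ only on marks. ∎

Write $\operatorname{TV}$ for total variation distance, and put

$$\varepsilon_P=\operatorname{TV}\big(\pi_P(\psi_P\phi_P\xi),\pi_P(\psi_P\xi)\big)
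+\operatorname{TV}\big(\pi_P(\psi_P\phi_P\xi),\pi_P(\phi_P\xi)\big).$$

**Lemma 3.2.** *For each pair $P$, $\ \mathbb E\,\varepsilon_P\le\sqrt{8\ln r/K}$.*

*Proof.* Extend the experiment by drawing an index $R$ with probability

$$f_R(X(\omega,W_{\bar P}))\,g_R(\mu(\omega))/2.1 .$$

The law of $R$ given $(Z,\xi)$ is then $\pi_P(\xi)$.

Let $\zeta_u$ be the states on the two legs in $P$ of star $u$. Let $V_u$ be the part of $\zeta_u$ revealed by the coin of that star. Let $C$ consist of the following data:

- the vectors $\delta_c$ for $c\in P$, and the vectors $u^*+\delta_c$ for $c\in\bar P$;
- all states in the three butterflies indexed by $\bar P$;
- all $K$ coins and all the $V_u$.

Given $C$, the $\zeta_u$ are independent. Writing $I$ for mutual information, we obtain

$$\sum_uI(R;\zeta_u\mid C)\le I\big(R;(\zeta_u)_u\mid C\big)\le\ln r .$$

The five vectors in the first item are uniform and independent of $u^*$. The rule for drawing $R$ uses only those vectors and $\omega$. Hence $u^*$ is independent of $(C,(\zeta_u)_u,R)$, and

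$$I(R;\zeta_{u^*}\mid C,u^*)\le(\ln r)/K .$$

Let $C'$ consist of $Z$, the states $\xi_{\bar P}$ on the other three special legs, the special coin, and $V_{u^*}$. This is a function of $(C,u^*)$. Given either $C'$ or $(C,u^*)$, the list $\zeta_{u^*}$ is uniform among those consistent with $V_{u^*}$. Therefore

$$I(R;\zeta_{u^*}\mid C')\le I(R,C,u^*;\zeta_{u^*}\mid C')=I(R;\zeta_{u^*}\mid C,u^*).$$

The special coin is independent of $(Z,\xi,R)$. So the left side equals $(I_1+I_2)/2$, where

$$I_1=I(R;\zeta_{u^*}\mid Z,\xi_{\bar P},\text{views of }\zeta_{u^*}),\qquad
I_2=I(R;\zeta_{u^*}\mid Z,\xi_{\bar P},\text{marks of }\zeta_{u^*}).$$

By Pinsker's and Jensen's inequalities, $\pi_P(\xi)$ has expected distance at most $\sqrt{I_1/2}$ from its conditional mean given the data conditioned on in $I_1$. Given $Z$, each of $\psi_P\phi_P\xi$ and $\psi_P\xi$ is uniform, and the two share those data. By the triangle inequality, the first term of $\varepsilon_P$ has expectation at most $\sqrt{2I_1}$. In the same way, the second has expectation at most $\sqrt{2I_2}$. Finally,

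$$\sqrt{2I_1}+\sqrt{2I_2}\le2\sqrt{I_1+I_2}\le\sqrt{8\ln r/K}. \qquad ∎$$

**Lemma 3.3.** *For any nonnegative numbers $a,b,a_P,b_P$,*

$$\sum_P\min(a,a_P)\min(b,b_P)\le4ab+\tfrac12\sum_{P\cap Q=\emptyset}a_Pb_Q ,$$

*where the last sum runs over the $30$ ordered choices of disjoint pairs.*

*Proof.* The case $ab=0$ is trivial. Otherwise scale so that $a=b=1$. Truncating $a_P$ and $b_P$ at $1$ preserves the left side and does not increase the right. Both sides are now affine in each variable separately, so it suffices to consider values $0$ and $1$.

The left side is then the size of the family $\mathcal F=\{P:a_P=b_P=1\}$. Among any five pairs from a five-element set, two are disjoint. Deleting members one at a time shows that $\mathcal F$ contains at least $|\mathcal F|-4$ unordered couples of disjoint pairs. Each contributes $2$ to the last sum. ∎

**Theorem 3.4.** *Every factorization (3.1) has $r\ge e^{K/400}$. Consequently, every formulation of the convex hull of the odd matchings of $G_h$ satisfies*

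$$\ln(N+1)+j\ln[(j+1)(10\nu+1)]\ge K/400 .$$

*Proof.* We have

$$\min(a,a_P)\min(b,b_P)\ge a_Pb_P-(a_Pb_P-a_Pb)^+-(a_Pb_P-ab_P)^+ .$$

By Lemma 3.1, the right side sums over $R$ to $2.1(1-\varepsilon_P)$. Sum Lemma 3.3 over $R$, take expectations, and apply Lemma 3.2 to each of the ten pairs. The result is

$$21\big(1-\sqrt{8\ln r/K}\big)\le4(4.1)+15(0.1)=17.9 .$$

Thus $\sqrt{8\ln r/K}>1/7$, so $\ln r>K/392$. The second assertion is Lemma 2.3 with $\sigma_\mu=\operatorname{bad}(\cdot,\mu)-1$ and $B=\nu$. ∎

Since $G_h$ has $E=O(K\log K)$ edges, the bound for $j=0$ is $\exp\Omega(E/\log E)$.

## 4. Embedding the Matchings in a Schedule

Call instant $tk+u$, where $0\le u<k$, *position* $u$ of *layer* $t$. Consider the undirected graph on layers $1,\dots,\tau$ in which two instants are adjacent when they differ by $1$ or by a member of $L$. Each of its edges corresponds to an arc of the network in Section 2.

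We say that $L$ *routes $n$ lanes in depth $\tau$* if there are $n$ positions, called lanes, with the following property. For every permutation $\rho$ of the lanes, this graph has vertex-disjoint paths from each lane $u$ in layer $1$ to $\rho(u)$ in layer $\tau$.

**Theorem 4.1.** *There is an absolute constant $\gamma>0$ with the following property. Suppose that $L$ routes $n$ lanes in depth $\tau$, with $n$ sufficiently large, and put $m=(\tau+1)k$. Then there are demands $1\le d_i\le m^2$ for which every formulation of $S$ satisfies*

$$\ln(N+1)+j\ln n\ge\gamma\,n/\ln n .$$

*Proof.* Take the largest $h$ with $14000(h+1)2^h\le n$. Then $K=\Theta(n/\log n)$.

*Step 1. Replace parity by an equation.* Give each source of $G_h$ supply $1$ and each sink supply $-1$. Replace each edge labeled $0$ by an arc from its source to its sink. Replace each edge labeled $1$ by a directed path of two arcs. Add a separate directed cycle of two arcs. Call the resulting network $H$. It has at most $168\nu+2\le n/2$ arcs.

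Call a nonnegative integral flow $f$ with these supplies *feasible* if $\sum_ef_e=3\nu+1$. If the underlying perfect matching has label sum $p$ and the extra cycle carries $q$ units, this equation reads $p+2q=2\nu+1$. So the feasible flows correspond affinely to the odd matchings. In a feasible flow, the inflow and outflow of each vertex are at most $\nu$.

*Step 2. Draw $H$ in the schedule.* Give each vertex $v$ of $H$ its own block of consecutive lanes, as many as the larger of its indegree and outdegree. This uses at most $n$ lanes. The *segment* of $v$ is the path of surplus arcs in layer $0$ between its first and last lanes.

Give each arc $e$ of $H$ a starting lane in the block of its tail and a finishing lane in the block of its head. Choose the starting lanes distinct and the finishing lanes distinct. The *track* of $e$ leaves its starting lane in layer $0$ by a $k$-shift, follows the routing to its finishing lane in layer $\tau$, and returns to layer $0$ by a $k$-shift. The tracks are disjoint outside layer $0$.

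Call the arcs of the tracks and segments *used*. The only used arcs contributing to $\lambda_{m-1}$ are the last arcs of the tracks.

*Step 3. Choose the demands.* For feasible $f$, define $\Phi(f)$ by sending $f_e$ along the track of $e$, with a negative sign on arcs traversed backward. On the segment of $v$, use the unique values that make the net outflow equal to the supply of $v$ at the first instant and zero at the others. Put zero on the unused arcs. Every entry of $\Phi(f)$ is an integer of absolute value at most $\nu$.

The load $\lambda_{m-1}(\Phi(f))$ is $3\nu+1$. Every other load differs from it by a partial sum of the supplies. So the loads do not depend on $f$, and they lie in $[2\nu+1,4\nu+1]$.

Let $w^0$ be zero on the unused arcs and on the first arc of each track, and $\nu$ on all other arcs. Put

$$d=\lambda\big(w^0+\Phi(f)\big).$$

Each period has one surplus arc, so $d_i\ge\nu+1$. There are at most $2m$ used arcs, and $\nu\le n/6\le m/12$. Hence $d_i\le2m\nu+4\nu+1\le m^2$.

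*Step 4. Identify a face.* Consider the face of $S$ on which the unused arcs, including the unused surplus arcs, carry zero. It contains $w^0+\Phi(f)$ for every feasible $f$.

Conversely, let $w$ be an integer solution in this face. Then $w-w^0$ has the loads, and therefore the net outflows, found in Step 3. It sends a constant amount $f_e$ along each track. This amount is the value of $w$ on the first arc, so it is a nonnegative integer. Summing net outflows over a segment gives the conservation equation of the corresponding vertex of $H$. The load of period $m-1$ gives $\sum f_e=3\nu+1$. Thus $f$ is feasible.

The face therefore maps affinely onto the convex hull of the odd matchings. Adding the equations of the face to a formulation of $S$ gives a formulation of that hull with the same $N$ and $j$. If $j\ge n$, the claimed inequality is trivial. Otherwise $(j+1)(10\nu+1)\le n^3$, and Theorem 3.4 completes the proof. ∎

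### Two Routings

Think of the paths as tokens that climb from layer to layer along $k$-shifts and may move within a layer. The first routing is in the spirit of the three-dimensional layouts of Kolmogorov and Barzdin [13].

**Lemma 4.2.** *Let $s\ge2$ and $q\ge1$. Then $L=\{2q,(2q)^2,\dots,(2q)^s\}$ routes $q^s$ lanes in depth $2(2s-1)q$.*

*Proof.* Write positions as vectors of $s$ digits in base $2q$. Within a layer, positions that differ by a unit vector are adjacent. The lanes are the positions with all digits even. They form an $s$-dimensional grid of side $q$.

A *round* on a graph exchanges the tokens across the edges of a matching. We use two facts from [1]. Any permutation on a path of $q$ vertices takes at most $q$ rounds. If $r_1$ and $r_2$ rounds suffice for two graphs, then $2r_1+r_2$ suffice for their Cartesian product. So $(2s-1)q$ rounds suffice for our grid.

We carry out each round in two layers. To exchange the tokens in lanes $u$ and $u+2e_i$, choose a direction $i'\ne i$. In the first layer, move them along

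$$u\to u+e_i\qquad\text{and}\qquad u+2e_i\to u+2e_i+e_{i'}\to u+e_i+e_{i'}\to u+e_{i'} .$$

In the second layer, move them along $u+e_i\to u+2e_i$ and $u+e_{i'}\to u$. These two paths are disjoint. They stay in the cells $u+\{0,1\}^s$ and $u+2e_i+\{0,1\}^s$, which no other token enters during the round. ∎

The second direction $i'$ is what lets two tracks cross, and it exists only when $s\ge2$.

**Lemma 4.3.** *If $L$ contains a length $\ell$ with $2\le\ell\le k-2$, then $L$ routes $n=\lfloor k/2\rfloor$ lanes in depth $n^3$.*

*Proof.* Use the lanes $0,\dots,n-1$. Put $g=\min(\ell,k-\ell)$, so that $2\le g\le k/2$. In each layer at most one token moves.

A token may slide through empty positions by unit steps. It may also jump $g$ places to the left, to an empty position. If $g=\ell$, it jumps by traversing an $\ell$-shift backward within the layer. If $g=k-\ell$, it jumps by climbing along an $\ell$-shift in place of a $k$-shift.

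To exchange the tokens at $u$ and $u+1$, proceed as follows.

1. Slide the tokens at $n-1,n-2,\dots,u+2$, in that order, $g$ places to the right.
2. Slide the token at $u+1$ to $u+g$, and then the token at $u$ to $u+1$.
3. Let the token at $u+g$ jump to $u$.
4. Undo the slides of step 1.

All positions stay below $k$, and at most $2n-1$ layers are used. Every permutation is a product of at most $n(n-1)/2$ such exchanges. Idle layers bring the depth to $n^3$. ∎

## 5. Applications

### A. A Fixed Number of Shift Lengths

**Theorem 5.1.** *Fix $s\ge2$. There is a constant $\gamma_s>0$ such that, for every sufficiently large $M$, some problem (1.1) with $s$ lengths, $m\le M$ periods and demands at most $m^2$ has the following property. Every formulation of $S$ satisfies*

$$\ln(N+1)+j\ln M\ \ge\ \gamma_s\,\frac{M^{s/(s+1)}}{\ln M}.$$

*Proof.* Take the largest $q$ with $2s(2q)^{s+1}\le M$. Lemma 4.2 gives $q^s=\Theta(M^{s/(s+1)})$ lanes, with

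$$m=\big(2(2s-1)q+1\big)(2q)^s\le M.$$

Apply Theorem 4.1. ∎

For $j=0$, Theorem 5.1 and Proposition 2.2 place the worst-case size, over demands at most $m^2$, between

$$\exp\Omega\big(m^{s/(s+1)}/\log m\big)\qquad\text{and}\qquad\exp O\big(m^{s/(s+1)}\log m\big).$$

If the size is polynomial, these problems need $\Omega(m^{s/(s+1)}/\log^2m)$ distinguished variables. Their longest shift has length $O(m^{s/(s+1)})$, so by Proposition 2.1 this bound is within a factor $O(\log^2m)$ of the number that suffices for them.

The hypothesis $s\ge2$ cannot be dropped. For $s=1$, each integral workforce size defines an integral polytope [4]. With demands at most $m^2$, only the sizes up to $m^3$ matter. Balas' formulation of the union of these polytopes [2], with the orthant added, then has polynomial size and $j=0$.

### B. Part-Time and Overtime Shifts

**Theorem 5.2.** *Let $L$ be any set of lengths with largest member $k$.*

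1. *If $L\subseteq\{1,k-1,k\}$, then for all $m>k$ and all demands, $S$ has a formulation of size $O(m)$ with one distinguished variable.*
2. *Otherwise, if $k$ is sufficiently large, there are $m\le k^4$ and demands at most $m^2$ for which every formulation satisfies $\ln(N+1)+j\ln k=\Omega(k/\log k)$. In particular, size polynomial in $m$ forces $j=\Omega(k/\log^2k)$. The constants do not depend on $L$.*

*Proof.* Part 1 is the result of [4]. No shift of length $k-1$ or $k$ lies strictly inside another, so these shifts form a row circular matrix (Observation 3.2 there). The one-period shifts form the identity block allowed in problem (2.1) there. Part 2 follows from Lemma 4.3 and Theorem 4.1, since $(\lfloor k/2\rfloor^3+1)k\le k^4$. ∎

Thus a long standard shift may be combined with one-period part-time work and one period of overtime, and one distinguished variable still suffices. Two-period part-time shifts, or two periods of overtime, put the problem in the second case. There the $k$ variables of Proposition 2.1, obtained simply by cutting the cycle, are optimal in the worst case up to a factor $O(\log^2k)$. We have not determined whether the logarithmic gaps in Theorems 5.1 and 5.2 can be closed.

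## REFERENCES

[1] Alon, N., F. R. K. Chung and R. L. Graham, "Routing Permutations on Graphs via Matchings," *SIAM Journal on Discrete Mathematics*, Vol. 7 (1994), pp. 513–530.

[2] Balas, E., "Disjunctive Programming: Properties of the Convex Hull of Feasible Points," *Discrete Applied Mathematics*, Vol. 89 (1998), pp. 3–44.

[3] Bar-Yossef, Z., T. S. Jayram, R. Kumar and D. Sivakumar, "An Information Statistics Approach to Data Stream and Communication Complexity," *Journal of Computer and System Sciences*, Vol. 68 (2004), pp. 702–732.

[4] Bartholdi, J. J., III, J. B. Orlin and H. D. Ratliff, "Circular Ones and Cyclic Staffing," Technical Report No. 31, Department of Operations Research, Stanford University (1977).

[5] Bianchi, S., G. Nasini, P. Tolomei and L. M. Torres, "On Dominating Set Polyhedra of Circular Interval Graphs," arXiv:1712.07057.

[6] Braun, G. and S. Pokutta, "The Matching Polytope Does Not Admit Fully-Polynomial Size Relaxation Schemes," *Proceedings of SODA* (2015).

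[7] Cevallos, A., S. Weltge and R. Zenklusen, "Lifting Linear Extension Complexity Bounds to the Mixed-Integer Setting," *Proceedings of SODA* (2018).

[8] Eisenbrand, F., G. Oriolo, G. Stauffer and P. Ventura, "The Stable Set Polytope of Quasi-Line Graphs," *Combinatorica*, Vol. 28 (2008), pp. 45–67.

[9] Göös, M., R. Jain and T. Watson, "Extension Complexity of Independent Set Polytopes," *SIAM Journal on Computing*, Vol. 47 (2018), pp. 241–269.

[10] Hildebrand, R., R. Weismantel and R. Zenklusen, "Extension Complexity Lower Bounds for Mixed-Integer Extended Formulations," *Proceedings of SODA* (2017).

[11] Hochbaum, D. S. and A. Levin, "Cyclical Scheduling and Multi-Shift Scheduling: Complexity and Approximation Algorithms," *Discrete Optimization*, Vol. 3 (2006), pp. 327–340.

[12] Jia, X., O. Svensson and W. Yuan, "The Exact Bipartite Matching Polytope Has Exponential Extension Complexity," *Proceedings of SODA* (2023).

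[13] Kolmogorov, A. N. and Ya. M. Barzdin, "On the Realization of Networks in Three-Dimensional Space," *Problemy Kibernetiki*, Vol. 19 (1967), pp. 261–268.

[14] Martin, R. K., R. L. Rardin and B. A. Campbell, "Polyhedral Characterization of Discrete Dynamic Programming," *Operations Research*, Vol. 38 (1990), pp. 127–138.

[15] Rothvoss, T., "The Matching Polytope Has Exponential Extension Complexity," *Journal of the ACM*, Vol. 64, No. 6 (2017).

[16] Schade, J., M. Sinha and S. Weltge, "Lower Bounds on the Complexity of Mixed-Integer Programs for Stable Set and Knapsack," *Proceedings of IPCO* (2024).

[17] Veinott, A. F., Jr. and H. M. Wagner, "Optimal Capacity Scheduling, I and II," *Operations Research*, Vol. 10 (1962), pp. 518–546.

[18] Yannakakis, M., "Expressing Combinatorial Optimization Problems by Linear Programs," *Journal of Computer and System Sciences*, Vol. 43 (1991), pp. 441–466.
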